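\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[sort]{cite}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\var}{Var}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rop}{R^{\mathrm{op}}_{\mathrm{ZD}}}
\newcommand{\Rna}{R^{\mathrm{na}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}
\sloppy

\title{A Short Proof of the Zero-Delay Rate Distortion Bounds for Nondegenerate Vector-Valued Gauss-Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-delay prefix-free coding of a vector-valued Gauss-Markov source, stable or unstable, under a mean-squared error (MSE) constraint. Stavrou, {\O}stergaard and Charalambous showed that the optimal rate exceeds the nonanticipative rate distortion function (NRDF) by at most $\frac r2\log_2\frac{\pi e}{6}+1$ bits/vector, where $r$ is the number of active dimensions. We give a short, self-contained proof. It uses two nondegeneracy conditions that are also part of their setting: the log-determinant program which defines $r$ has a positive-definite minimizer, and some source sample has a nonsingular covariance. The NRDF is bounded from below by one ratio of Gaussian densities, which has mean one. The code is obtained by placing Gaussian weights on a dithered lattice. In both cases the bound follows from Jensen's inequality. We do not use the optimality of Gaussian test channels, Kalman filtering theory, or the entropy formula for dithered quantizers. The proof also covers lattice vector quantizers, and one further step shows that the bound holds for deterministic codes, without shared dither.
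\end{abstract}

\section{Introduction}\label{sec:intro}

A source code that sits inside a control loop or a real-time estimator must reproduce each sample before the next one arrives. The least rate at which this can be done, the operational zero-delay rate distortion function (RDF), is in general unknown even for Gaussian sources. It is therefore compared with the nonanticipative RDF (NRDF) of Gorbunov and Pinsker \cite{gp}, whose role in control was developed by Tatikonda {\it et al.} in \cite{tsm}.

For scalar signals, Silva {\it et al.} in \cite{silva} and Derpich and {\O}stergaard in \cite{derpich} obtained a gap of about $1.254$ bits by entropy coded dithered quantization (ECDQ) \cite{ziv,zf92}. Tanaka {\it et al.} in \cite{tanaka16} obtained about $0.754r+1$ bits for vector-valued control systems, where $r$ is the rank of the optimal signal-to-noise ratio matrix. For vector-valued Gauss-Markov sources, Stavrou, {\O}stergaard and Charalambous in \cite[Theorem 5 and Corollary 2]{soc} established the gap $\frac r2\log_2\frac{\pi e}6+1\approx0.2546r+1$. This is the result that we prove again.

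The existing argument has two parts. The first identifies the NRDF with a log-determinant program. In \cite{soc} this rests on earlier structural results for the optimal test channel, a finite-horizon Kalman filter characterization, and a stationarity hypothesis. The most direct derivation that we know is that of Stavrou, Tanaka and Tatikonda in \cite{stt}, which builds on \cite{tkpm} and treats per-letter distortion and nonsingular driving noise. It reduces the problem to Gaussian test channels, rewrites these as a sensor followed by a Kalman filter, derives a finite-horizon program, and passes to the limit by matrix convexity. Li {\it et al.} in \cite{ltk} recently treated singular noise and side information, again through a reduction to linear Gaussian policies. The second part replaces the Gaussian noise by a dithered quantizer, expresses the output entropy as a mutual information, and compares the latter with its Gaussian counterpart. Cuvelier {\it et al.} in \cite{cth} refined this part, and used ergodic theory to show that the entropy coder can be time-invariant.

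Other constructions give different bounds. Kostina and Hassibi in \cite{kh} used undithered lattices, with guarantees aimed at high resolution. Atay {\it et al.} in \cite{ack} treated general systems by the strong functional representation lemma. Their gap grows logarithmically with the rate, so it does not imply the bound of \cite{soc}.

In this paper, we assume that the log-determinant program has a positive-definite minimizer and that some source sample has a nonsingular covariance (Assumption~\ref{ass}). Both conditions hold in the setting of \cite{soc}. Under them, we obtain the following.
\begin{itemize}
\item[(1)] A lower bound on the information rate of an arbitrary test channel, from a single telescoping ratio of Gaussian densities. This replaces the chain of reductions in the first part above, and singular driving noise needs no separate treatment.
\item[(2)] An explicit prefix-free code whose expected length is bounded from second moments alone. This replaces the entropy analysis in the second part. The code depends on the current dither but, after the first sample, not on time.
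\item[(3)] The same bound for deterministic codes. The operational RDF of \cite{soc} is defined over deterministic maps, whereas the scheme analyzed there shares a random dither. We supply the step between the two.
\end{itemize}
Apart from elementary probability and linear algebra, the proof uses only the inequalities of Jensen and Kraft and basic properties of entropy and mutual information \cite{ct}.

Several ingredients are borrowed. The predictive loop, the factorization that defines its gain, and the matching of second moments come from \cite{tanaka16,tkpm,soc}. Subtractive dither is used as in \cite{ziv,zf92}, and error covariances are averaged over time as in \cite{stt}. Bounding mutual information by a test function of mean one is the classical dual method of rate distortion theory \cite{berger}, a form of the Donsker-Varadhan inequality. Gaussian weights on a dithered lattice appear in channel coding \cite{cdl}, and the robustness of Gaussian codebooks under a second-moment constraint is well known \cite{lapidoth}. At a finite horizon, shared randomness is removed by time sharing in \cite{ack}. Our contribution is the particular test function, and the use of Gaussian weights and restarts to complete the proof.

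The paper proceeds as follows. In \S\ref{sec:problem} we state the coding problem, and in \S\ref{sec:lower} we give the lower bound. \S\ref{sec:real} describes the feedback realization, and \S\ref{sec:upper} turns it into a code and gives the main theorem. We conclude in \S\ref{sec:concl}. The longer proofs are in the appendices.

\paragraph*{\bf Notation} Random vectors are in boldface, ${\bf x}^n\triangleq({\bf x}_0,\ldots,{\bf x}_n)$, and $\Sigma_{\bf a}\triangleq\E\{{\bf a}{\bf a}\T\}$. The determinant of $K$ is $|K|$, and $\preceq$, $\prec$ are the usual orders on symmetric matrices. Logarithms are to base $2$. Discrete and differential entropy are $\mathbb H(\cdot)$ and $h(\cdot)$. For $S\succ0$, the density of ${\cal N}(0;S)$ is $\phi_S$. Every square-integrable ${\bf a}$, Gaussian or not, satisfies
\begin{align}
\E\{-\log\phi_S({\bf a})\}=\frac12\log|2\pi S|+\frac{\log e}{2}\trace(S^{-1}\Sigma_{\bf a}).\label{eq:gauss}
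\end{align}

\section{Problem Statement}\label{sec:problem}

The source is the $\mathbb R^p$-valued process
\begin{align}
{\bf x}_{t+1}=A{\bf x}_t+B{\bf w}_t,\quad t\ge0,\label{eq:source}
\end{align}
where $A$ and $B$ are fixed matrices, and ${\bf x}_0\sim{\cal N}(0;\Sigma_{{\bf x}_0})$ and the vectors ${\bf w}_t\sim{\cal N}(0;I)$ are mutually independent. The eigenvalues of $A$ are unrestricted.

A {\it zero-delay code} consists of prefix-free sets ${\cal Z}_t$ of binary words and deterministic measurable maps $f_t,g_t$. At time $t$ the encoder sends ${\bf z}_t=f_t({\bf z}^{t-1},{\bf x}^t)\in{\cal Z}_t$, of length ${\bf l}_t$, and the decoder outputs ${\bf y}_t=g_t({\bf z}^t)$. For a fixed $D>0$ we require
\begin{align}
\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\E\|{\bf x}_t-{\bf y}_t\|^2\le D.\label{eq:mse}
\end{align}

\begin{problem}[Operational zero-delay RDF]\label{p1}
Determine
\begin{align*}
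\Rop(D)\triangleq\inf\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\E\{{\bf l}_t\},
\end{align*}
where the infimum is over zero-delay codes that satisfy \eqref{eq:mse}.
\end{problem}

\section{Lower Bounds on Problem \ref{p1}}\label{sec:lower}

A {\it test channel} generates the reproductions through kernels ${\bf P}(dy_t|y^{t-1},x^t)$, with ${\bf w}_t$ independent of $({\bf x}^t,{\bf y}^t)$. Every zero-delay code induces one.

\begin{problem}[Asymptotic NRDF]\label{p2}
Let $\Rna_{0,n}(D)$ be the infimum of $\frac1{n+1}I({\bf x}^n;{\bf y}^n)$ over test channels with $\frac1{n+1}\sum_{t=0}^n\E\|{\bf x}_t-{\bf y}_t\|^2\le D$. Determine $\Rna(D)\triangleq\lim_{n\to\infty}\Rna_{0,n}(D)$, if the limit exists.
\end{problem}

The answer is expressed through the affine map ${\cal L}(P)\triangleq APA\T+BB\T$, the compact convex set
\begin{align*}
{\cal K}\triangleq\{P:\ 0\preceq P\preceq{\cal L}(P),\ \trace(P)\le D\},
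\end{align*}
and the program
\begin{align}
R^*\triangleq\min_{P\in{\cal K},\ P\succ0}F(P),\qquad F(P)\triangleq\frac12\log\frac{|{\cal L}(P)|}{|P|}.\label{eq:program}
\end{align}

\begin{assumption}[Nondegeneracy]\label{ass}
(i) The minimum in \eqref{eq:program} is attained. (ii) $\Sigma_{{\bf x}_s}\succ0$ for some $s\ge0$.
\end{assumption}

From now on, $\Pi$ is any minimizer, and
\begin{align*}
\Lambda\triangleq{\cal L}(\Pi),\qquad r\triangleq\rank(I-\Pi\Lambda^{-1})=\rank(\Pi^{-1}-\Lambda^{-1}).
\end{align*}
This $r$ is the number of active dimensions of \cite[Theorem 4]{soc}.

Assumption~\ref{ass} does not narrow the theorem of \cite{soc}. Both $r$ and the scheme of that paper are defined from a minimizer of \eqref{eq:program}, and $\Sigma_{{\bf x}_0}\succ0$ is required in \cite[Theorem 2 and Remark 2]{soc}. We do not need the further hypotheses of \cite[Theorem 3]{soc} on the ranks of $A$ and $B$, on time invariance of the optimal test channel, or on an invariant distribution. The next remark gives a convenient sufficient condition. It is not used in the proofs.

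\begin{remark}[Controllable sources]\label{rem:contr}
If $(A,B)$ is controllable, then Assumption~\ref{ass} holds for every $D>0$. This includes the case $BB\T\succ0$, and autoregressive sources of any finite order with nonsingular driving noise, written in companion form.
\end{remark}
\begin{proof}
See Appendix~\ref{app:contr}.
\end{proof}

The following theorem applies to all test channels, Gaussian or not.

\begin{theorem}[Lower bound on the information rate]\label{thm:lower}
Suppose that Assumption~\ref{ass} holds. For each $n$, let ${\bf y}^n$ be generated by a test channel, which may depend on $n$. If \eqref{eq:mse} holds, then
\begin{align*}
\liminf_{n\to\infty}\frac1{n+1}I({\bf x}^n;{\bf y}^n)\ge R^*.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A zero-delay code satisfies $\sum_{t=0}^n\E\{{\bf l}_t\}\ge\mathbb H({\bf z}^n)\ge I({\bf x}^n;{\bf y}^n)$, by Kraft's inequality and data processing. Hence, under Assumption~\ref{ass}, Theorem~\ref{thm:lower} gives both
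\begin{align}
\Rop(D)\ge R^*\qquad\text{and}\qquad\liminf_{n\to\infty}\Rna_{0,n}(D)\ge R^*.\label{eq:lower}
\end{align}

\section{Feedback Realization Scheme for Problem \ref{p2}}\label{sec:real}

In this section, we describe a linear loop whose error has second moment exactly $\Pi$ at every time. Since $\Pi\preceq\Lambda$, we can choose $C\in\mathbb R^{r\times p}$ with
\begin{align}
C\T C=\Pi^{-1}-\Lambda^{-1}.\label{eq:C}
\end{align}
Fix a set of {\it restart times} that contains $0$, and call the other times {\it ordinary}. Put $C_t=\Pi^{-1/2}$ at restart times and $C_t=C$ at ordinary times. With ${\bf y}_{-1}=0$, define
\begin{align}
{\bf k}_t={\bf x}_t-A{\bf y}_{t-1},\qquad
{\bm\beta}_t=C_t{\bf k}_t+{\bm\xi}_t,\qquad
{\bf y}_t=A{\bf y}_{t-1}+\Pi C_t\T{\bm\beta}_t,\label{eq:loop}
\end{align}
and let ${\bf e}_t\triangleq{\bf x}_t-{\bf y}_t$. A restart erases the earlier error, so no convergence or stability argument will be needed.

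\begin{lemma}[Second moments of the realization]\label{lem:loop}
Suppose that Assumption~\ref{ass}(i) holds. Let the ${\bm\xi}_t$ have zero mean and identity covariance, and be independent of each other and of $({\bf x}_0,{\bf w}^\infty)$. Then $\Sigma_{{\bf e}_t}=\Pi$ and $\Sigma_{{\bf k}_{t+1}}=\Lambda$ for all $t\ge0$. At restart times, ${\bf e}_t=-\Pi^{1/2}{\bm\xi}_t$. At ordinary times,
\begin{align}
\Sigma_{{\bm\beta}_t}=I+C\Lambda C\T,\qquad\frac12\log|\Sigma_{{\bm\beta}_t}|=R^*.\label{eq:S}
\end{align}
\end{lemma}
\begin{proof}
We have ${\bf k}_{t+1}=A{\bf e}_t+B{\bf w}_t$, so $\Sigma_{{\bf e}_t}=\Pi$ implies $\Sigma_{{\bf k}_{t+1}}=\Lambda$. Also,
\begin{align*}
{\bf e}_t=(I-\Pi C_t\T C_t){\bf k}_t-\Pi C_t\T{\bm\xi}_t.
\end{align*}
At a restart time this is $-\Pi^{1/2}{\bm\xi}_t$, whose second moment is $\Pi$. At an ordinary time it is $\Pi\Lambda^{-1}{\bf k}_t-\Pi C\T{\bm\xi}_t$, whose second moment is, by induction, $\Pi\Lambda^{-1}\Pi+\Pi C\T C\Pi=\Pi$. The formula for $\Sigma_{{\bm\beta}_t}$ follows from \eqref{eq:loop}, and $|I+C\Lambda C\T|=|I+\Lambda C\T C|=|\Lambda\Pi^{-1}|$.
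\end{proof}

\begin{corollary}[Characterization of Problem \ref{p2}]\label{cor:nrdf}
Under Assumption~\ref{ass}, the limit $\Rna(D)$ exists and equals $R^*$.
\end{corollary}
\begin{proof}
Take Gaussian ${\bm\xi}_t$ and restart only at $0$. Then \eqref{eq:loop} is a test channel with distortion $\trace(\Pi)\le D$ at every time. Since ${\bf y}^t$ is a function of ${\bm\beta}^t$, we have $h({\bm\beta}_t|{\bm\beta}^{t-1},{\bf x}^n)=h({\bm\xi}_t)$ for $t\le n$, and
\begin{align*}
I({\bf x}^n;{\bf y}^n)\le I({\bf x}^n;{\bm\beta}^n)\le\sum_{t=0}^n\big(h({\bm\beta}_t)-h({\bm\xi}_t)\big)=\frac12\log|\Sigma_{{\bm\beta}_0}|+nR^*.
\end{align*}
Together with \eqref{eq:lower}, this proves the claim.
\end{proof}

The channel just used is Gaussian and has the form ${\bf P}(dy_t|y_{t-1},x_t)$. Restricting Problem~\ref{p2} to such channels therefore leaves its value unchanged, so $\Rna(D)$ is also the quantity $\Rna_{\mathrm{GM}}(D)$ of \cite{soc}.

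\section{Upper Bounds on Problem \ref{p1} via Problem \ref{p2}}\label{sec:upper}

In this section, the noise ${\bm\xi}_t$ is produced by a quantizer. Let $L\subset\mathbb R^m$ be a lattice, and let $V$ be a bounded Borel set whose translates by $L$ partition $\mathbb R^m$. Let $Q(a)$ be the point of $L$ with $a-Q(a)\in V$.

\begin{lemma}[Coding with Gaussian weights]\label{lem:code}
Let the dither ${\bf q}$ be uniform on $V$ and independent of the random vector ${\bm\alpha}$, and put ${\bm\beta}=Q({\bm\alpha}+{\bf q})-{\bf q}$. Then the following hold.\\
(1) Given any value of ${\bm\alpha}$, the vector ${\bm\alpha}-{\bm\beta}$ is uniform on $V$.\\
(2) Suppose that $\Sigma_{\bm\beta}=S\succ0$. There are prefix-free codes for $L$, indexed by $q\in V$ and determined by $(L,S,q)$, such that the length ${\bf l}$ of the word for $Q({\bm\alpha}+{\bf q})$ satisfies
\begin{align}
\E\{{\bf l}\}\le\frac12\log|S|+\frac m2\log(2\pi e)-\log\vol(V)+1.\label{eq:length}
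\end{align}
Moreover, ${\bf l}$ is a function of ${\bm\beta}$, bounded by a constant times $1+\|{\bm\beta}\|^2$.
\end{lemma}
\begin{proof}
(1) The vector ${\bm\alpha}-{\bm\beta}$ is ${\bm\alpha}+{\bf q}$ reduced modulo $L$, and translations preserve the uniform law on $\mathbb R^m/L$.

(2) Let $Z(q)\triangleq\sum_{\lambda\in L}\phi_S(\lambda-q)$, and give the point $\lambda$ the length $\lceil\log(Z(q)/\phi_S(\lambda-q))\rceil$. These lengths satisfy Kraft's inequality, so a prefix-free code with these lengths exists.\footnote{Only finitely many points have a given length. Assigning words lexicographically in order of length, with ties broken by a fixed enumeration of $L$, makes the code measurable in $q$.} The sets $\lambda-V$ partition $\mathbb R^m$, hence $\E\{Z({\bf q})\}=1/\vol(V)$. By Jensen's inequality,
\begin{align*}
\E\{{\bf l}\}\le1+\E\{\log Z({\bf q})\}+\E\{-\log\phi_S({\bm\beta})\}\le1-\log\vol(V)+\E\{-\log\phi_S({\bm\beta})\},
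\end{align*}
and \eqref{eq:gauss} gives \eqref{eq:length}. The last claim holds because ${\bf q}$ is $-{\bm\beta}$ reduced modulo $L$, and $Z$ is bounded on $V$.
\end{proof}

\subsection{Scalar Quantization}\label{sec:scalar}

Take $L=\sqrt{12}\,\mathbb Z^m$ and $V=[-\sqrt3,\sqrt3)^m$, with $m=r$ at ordinary times and $m=p$ at restart times. Then $Q$ consists of $m$ uniform scalar quantizers. The uniform law on $V$ has zero mean and identity covariance, and $\vol(V)=12^{m/2}$.

The {\it dithered scheme} uses independent uniform dithers ${\bf q}_t$, which are known at both ends and independent of $({\bf x}_0,{\bf w}^\infty)$. The encoder sends $Q(C_t{\bf k}_t+{\bf q}_t)$ by the code of Lemma~\ref{lem:code} with $S=\Sigma_{{\bm\beta}_t}$, where
\begin{align*}
{\bm\beta}_t=Q(C_t{\bf k}_t+{\bf q}_t)-{\bf q}_t.
\end{align*}
Both ends then update ${\bf y}_t$ as in \eqref{eq:loop}. If $r=0$, a fixed one-bit word is sent at ordinary times and ${\bf y}_t=A{\bf y}_{t-1}$.

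We can now state the main result.

\begin{theorem}[Bounds on Problem \ref{p1}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let
\begin{align*}
\overline R\triangleq\Rna(D)+\frac r2\log\left(\frac{\pi e}{6}\right)+1.
\end{align*}
(1) The dithered scheme with a single restart at $t=0$ has $\E\|{\bf x}_t-{\bf y}_t\|^2=\trace(\Pi)\le D$ for all $t\ge0$. Its lengths satisfy $\E\{{\bf l}_0\}<\infty$ and $\E\{{\bf l}_t\}\le\overline R$ for all $t\ge1$, and it uses the same dither-indexed code at all $t\ge1$.\\
(2) For the deterministic codes of Problem~\ref{p1},
\begin{align*}
\Rna(D)\le\Rop(D)\le\overline R.
\end{align*}
\end{theorem}
\begin{proof}
(1) Put ${\bm\xi}_t={\bm\beta}_t-C_t{\bf k}_t$. The variables $({\bf x}_0,{\bf w}^\infty,{\bf q}^{t-1})$ determine ${\bf k}_t$ and ${\bm\xi}^{t-1}$. Given these variables, $-{\bm\xi}_t$ is uniform on $V$ by Lemma~\ref{lem:code}(1). Hence Lemma~\ref{lem:loop} applies and gives the distortion. By \eqref{eq:length}, $\E\{{\bf l}_0\}$ is finite. At ordinary times, $S$ is the fixed matrix in \eqref{eq:S}, and \eqref{eq:length} reads
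\begin{align*}
\E\{{\bf l}_t\}\le R^*+\frac r2\log\frac{2\pi e}{12}+1.
\end{align*}
The right side is $\overline R$ by Corollary~\ref{cor:nrdf}.

(2) The lower bound is \eqref{eq:lower} with Corollary~\ref{cor:nrdf}. For the upper bound, the dither is frozen in Appendix~\ref{app:freeze}.
\end{proof}

When shared dither is allowed, as in the scheme of \cite{soc}, Appendix~\ref{app:freeze} is not needed. The next remark relates the two schemes.

\begin{remark}[Connection to the scheme of \cite{soc}]
In \cite[Theorem 4]{soc}, a nonsingular matrix $E$ makes $\tilde\Pi=E\Pi E\T$ and $\tilde\Lambda=E\Lambda E\T$ diagonal. The scalings there are $\Phi=(\tilde\Pi^{-1}-\tilde\Lambda^{-1})^{1/2}$ and $\Theta=\tilde\Pi\Phi$. Hence
\begin{align*}
(\Phi E)\T(\Phi E)=\Pi^{-1}-\Lambda^{-1},\qquad\Pi(\Phi E)\T=E^{-1}\Theta.
\end{align*}
The $r$ nonzero rows of $\Phi E$ are thus one admissible choice of $C$. With this choice, \eqref{eq:loop} at ordinary times is the realization of \cite{soc}. The unrounded lengths in Lemma~\ref{lem:code} also satisfy Kraft's inequality, so the entropy of the quantizer output given the dither is at most $\overline R-1$ at these times. Therefore the Shannon code used in \cite{soc} obeys the same bound $\overline R$.
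\end{remark}

\subsection{Vector Quantization}

Let $L_0\subset\mathbb R^r$, $r\ge1$, be a lattice with Voronoi cell $V_0$. The uniform law on $V_0$ has zero mean and some covariance $U\succ0$. The normalized second moment of the lattice is $G_r\triangleq\trace(U)/(r\vol(V_0)^{2/r})$.

\begin{corollary}[Lattice quantizers]
Under Assumption~\ref{ass}, every such lattice gives
\begin{align*}
\Rop(D)\le\Rna(D)+\frac r2\log(2\pi eG_r)+1.
\end{align*}
\end{corollary}
\begin{proof}
At ordinary times use $L=U^{-1/2}L_0$ and $V=U^{-1/2}V_0$. The uniform law on $V$ has zero mean and identity covariance. By the arithmetic-geometric mean inequality, $\vol(V)=\vol(V_0)|U|^{-1/2}\ge G_r^{-r/2}$. With this volume in \eqref{eq:length}, the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

There are lattices in $\mathbb R^r$ with $G_r\to1/(2\pi e)$ as $r\to\infty$ \cite{zf96}. Since $r\le p$, it follows that $(\Rop(D)-\Rna(D))/p\to0$ as $p\to\infty$, uniformly over sources and distortion levels that satisfy Assumption~\ref{ass}. This recovers the high-dimensional conclusion of \cite[\S V-B]{soc}.

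\section{Conclusions and Future Directions}\label{sec:concl}

\paragraph*{Conclusions} Under Assumption~\ref{ass}, the zero-delay bounds of \cite{soc} follow from the second-moment identity \eqref{eq:gauss} and two normalizations. One is the mean of a ratio of Gaussian densities along the source path. The other is the mean of a Gaussian sum over a dithered lattice. The asymptotic optimality of a Gaussian test channel is a consequence of the argument rather than an input to it.

\paragraph*{Future Directions} Our deterministic codes are time-varying, and we do not exhibit the frozen dither sequence. It would be interesting to know whether a time-invariant deterministic code attains the same gap.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We bound the information rate by the tangent to $F$ at $\Pi$, evaluated at the average error matrix. The tangent is the affine function
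\begin{align*}
J(P)\triangleq R^*+\frac{\log e}{2}\Big(\trace\big(\Lambda^{-1}{\cal L}(P)\big)-\trace\big(\Pi^{-1}P\big)\Big).
\end{align*}
For $P\in{\cal K}$ and $0\le\epsilon<1$, the matrix $(1-\epsilon)\Pi+\epsilon P$ is feasible in \eqref{eq:program}. The derivative of $F$ along this segment at $\epsilon=0$ is $J(P)-R^*$. Since $\Pi$ is a minimizer,
\begin{align}
J(P)\ge R^*\quad\text{for all }P\in{\cal K}.\label{eq:tangent}
\end{align}

\paragraph*{The average error} Take $n>s$ large enough that the total distortion is finite. Replace each ${\bf y}_t$ by $\E\{{\bf x}_t|{\bf y}^t\}$. This keeps ${\bf w}_t$ independent of $({\bf x}^t,{\bf y}^t)$, and it increases neither the distortion nor the mutual information. Let $P_t$ be the second moment of ${\bf x}_t-{\bf y}_t$. Then
\begin{align*}
{\bf x}_{t+1}-A{\bf y}_t=A({\bf x}_t-{\bf y}_t)+B{\bf w}_t
\end{align*}
has second moment ${\cal L}(P_t)$. A conditional mean minimizes the error matrix in the order $\preceq$. Comparing it with the estimates $0$ and $A{\bf y}_t$ gives $P_t\preceq\Sigma_{{\bf x}_t}$ and $P_{t+1}\preceq{\cal L}(P_t)$. Hence $\bar P_n\triangleq\frac1n\sum_{t=0}^{n-1}P_t$ satisfies
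\begin{align*}
0\preceq\bar P_n\preceq{\cal L}(\bar P_n)+\frac1n\Sigma_{{\bf x}_0},\qquad\limsup_{n\to\infty}\trace(\bar P_n)\le D.
\end{align*}
The sequence $\bar P_n$ is thus bounded, and its limit points lie in ${\cal K}$. By \eqref{eq:tangent},
\begin{align}
\liminf_{n\to\infty}J(\bar P_n)\ge R^*.\label{eq:liminf}
\end{align}

\paragraph*{The Gaussian ratio} Define
\begin{align}
M(x^n,y^n)\triangleq\frac{\phi_{n\Pi}(x_n-y_n)}{\phi_{\Sigma_{{\bf x}_s}}(x_s)}\prod_{t=s}^{n-1}\frac{\phi_\Pi(x_t-y_t)}{\phi_\Lambda(x_{t+1}-Ay_t)}.\label{eq:M}
\end{align}
We claim that $\E\{M({\bf x}^n,y^n)\}=1$ for every fixed sequence $y^n$. Let ${\bf P}(dx_{t+1}|x_t)$ be the transition kernel of \eqref{eq:source}. It carries ${\cal N}(y_t;\Pi)$ to ${\cal N}(Ay_t;\Lambda)$, whether or not $BB\T$ is singular. That is,
\begin{align}
\int_{x_t}{\bf P}(dx_{t+1}|x_t)\,\phi_\Pi(x_t-y_t)\,dx_t=\phi_\Lambda(x_{t+1}-Ay_t)\,dx_{t+1}.\label{eq:push}
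\end{align}
The first denominator in \eqref{eq:M} cancels the density of ${\bf x}_s$. Now integrate out $x_s,\ldots,x_{n-1}$ in this order. By \eqref{eq:push}, each integration cancels the next denominator. What remains is $\int\phi_{n\Pi}(x_n-y_n)\,dx_n=1$, as claimed.

We may assume that $I({\bf x}^n;{\bf y}^n)<\infty$. Let $\rho$ be the density of the joint law of $({\bf x}^n,{\bf y}^n)$ with respect to the product of its marginals. By the claim, $M$ has mean one under the product law, so $\E\{M/\rho\}\le1$ under the joint law. Therefore
\begin{align*}
I({\bf x}^n;{\bf y}^n)=\E\{\log\rho\}
&\stackrel{(a)}{\ge}\E\{\log M({\bf x}^n,{\bf y}^n)\}\\
&\stackrel{(b)}{=}\sum_{t=s}^{n-1}J(P_t)-\frac p2\log n-\frac{\log e}{2n}\trace(\Pi^{-1}P_n)+O(1)\\
&\stackrel{(c)}{=}nJ(\bar P_n)-\frac p2\log n+O(1),
\end{align*}
where $(a)$ is Jensen's inequality, $\E\{\log(M/\rho)\}\le\log\E\{M/\rho\}\le0$; $(b)$ is \eqref{eq:gauss} applied to each density in \eqref{eq:M}; and $(c)$ holds because $J$ is affine, the $s$ omitted terms are bounded since $P_t\preceq\Sigma_{{\bf x}_t}$, and $\trace(P_n)=O(n)$ by \eqref{eq:mse}. Dividing by $n+1$ and using \eqref{eq:liminf} proves the theorem.\qed

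\section{Proof of the Upper Bound in Theorem \ref{thm:main}(2)}\label{app:freeze}

Fix an integer $N\ge1$, and run the dithered scheme with restarts at $0,N,2N,\ldots$. The proof of part (1) applies to any set of restart times. The distortion is $\trace(\Pi)$ at every time, and $\E\{{\bf l}_t\}\le\overline R$ at ordinary times. At restart times $t>0$ we have $\Sigma_{{\bm\beta}_t}=I+\Pi^{-1/2}\Lambda\Pi^{-1/2}$. By \eqref{eq:length}, the expected length at every restart is then at most a constant $\kappa$ that does not depend on $N$. The average rate is thus at most $\overline R+\kappa/N$.

Let ${\bf c}_t$ denote either of the nonnegative costs $\|{\bf e}_t\|^2$ and ${\bf l}_t$. The vectors ${\bm\eta}_0=({\bf x}_0,{\bm\xi}_0)$ and ${\bm\eta}_t=({\bf w}_{t-1},{\bm\xi}_t)$, $t\ge1$, are independent, and their components are Gaussian or bounded. Recall that ${\bf e}_t=-\Pi^{1/2}{\bm\xi}_t$ at each restart. Hence $({\bf e}_t,{\bm\beta}_t)$ is a linear function of those ${\bm\eta}_i$ with $t-N\le i\le t$, and only finitely many linear maps occur. By the last claim of Lemma~\ref{lem:code}, the ${\bf c}_t$ have bounded variances, and ${\bf c}_t$ and ${\bf c}_{t'}$ are independent when $|t-t'|>N$. Conditional expectation does not increase variance, so
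\begin{align*}
{\bf T}_n\triangleq\E\Big\{\sum_{t<n}{\bf c}_t\ \Big|\ {\bf q}^\infty\Big\}\qquad\text{satisfies}\qquad\var({\bf T}_n)=O(n).
\end{align*}

We finish with the standard subsequence proof of the strong law. Since $\sum_j\var({\bf T}_{j^2})/j^4<\infty$, we have $({\bf T}_{j^2}-\E\{{\bf T}_{j^2}\})/j^2\to0$ almost surely. Since ${\bf T}_n$ is nondecreasing and $(j+1)^2/j^2\to1$,
\begin{align*}
\limsup_{n\to\infty}\frac{{\bf T}_n}{n}\le\limsup_{n\to\infty}\frac{\E\{{\bf T}_n\}}{n}\quad\text{almost surely}.
\end{align*}
Choose one dither sequence for which this holds for both costs, and build it into the encoder and the decoder. The result is a deterministic zero-delay code. Because the dither is independent of the source, the expected cumulative costs of this code are the corresponding values of ${\bf T}_n$. Hence it satisfies \eqref{eq:mse}, and $\Rop(D)\le\overline R+\kappa/N$. Letting $N\to\infty$ gives the bound.\qed

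\section{Proof of Remark \ref{rem:contr}}\label{app:contr}

Controllability means that $\Gamma\triangleq\sum_{i=0}^{p-1}A^iBB\T(A^i)\T\succ0$. Since $\Sigma_{{\bf x}_p}\succeq\Gamma$, condition (ii) holds.

For $0<\epsilon\le1$ we have $\epsilon\Gamma\preceq{\cal L}(\epsilon\Gamma)$, so $\epsilon\Gamma$ is feasible in \eqref{eq:program} when $\epsilon$ is small. Fix such an $\epsilon$ and put $c=2^{2F(\epsilon\Gamma)}\ge1$. Let $P$ be feasible with $F(P)\le F(\epsilon\Gamma)$. The eigenvalues of $P^{-1}{\cal L}(P)$ are at least $1$ and have product at most $c$. Thus $P\succeq c^{-1}(BB\T+APA\T)$, and iterating this $p$ times gives $P\succeq c^{-p}\Gamma$. The minimization can therefore be restricted to the compact set $\{P\in{\cal K}:P\succeq c^{-p}\Gamma\}$, on which $F$ is continuous. This proves (i).

For an autoregression of order $k$ in companion form, the first $k$ blocks of the controllability matrix form a block triangular matrix whose diagonal blocks equal the noise gain. The pair is therefore controllable when that gain is nonsingular.\qed

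\end{document}
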